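# The Limits of Enhancing Human Decision Making under Arbitrary Caseloads

Claude

*Autonomous unpublished manuscript*

## Abstract

Courts and other institutions can improve their decisions by choosing who decides which case. Valera, Singla and Gomez-Rodriguez showed how to learn such an assignment when each expert applies fixed, unknown, group-dependent thresholds to a known risk score. Their regret bound requires cases of finitely many types that arrive at random. How much of the benefit survives if scores are real numbers and cases arrive arbitrarily?

We answer this question with exact constants. With $g$ groups and at least $\max(2,g)$ cases per round, the largest learnable fraction of the optimal cost-weighted accuracy is $2/3$ if $g=1$ and $1/g$ if $g\ge2$. A polynomial-time algorithm attains this fraction. Its additive loss is independent of the horizon if the cases are fixed in advance, and logarithmic if they react to past decisions. Now suppose that there are two groups, both present in every round, and that every round admits an assignment with disparate impact at most $\alpha$. Then one can asymptotically secure half of the best fair accuracy while keeping long-run disparate impact below any constant larger than $(1+\alpha)/2$. In general, neither guarantee can be improved, even by giving up the other.

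## 1 Introduction

Two judges who agree on a defendant's risk may disagree on whether it warrants detention. Valera, Singla and Gomez-Rodriguez [1] turned this disagreement into a resource. They modeled experts as threshold rules and matched each batch of cases to experts so as to improve accuracy and fairness. For unknown thresholds, they proposed posterior sampling and derived an $O(\sqrt T)$ regret bound from the Bayesian analysis of [2].

That bound treats the batches as random states, and its constant is finite only for discrete features. However, risk scores are naturally continuous, and cases are selected by people who watch earlier rulings. Indeed, a classical hypothesis holds that the disputes which reach a court are those closest to its standard [3]. Under such selection, a real threshold cannot be learned with a sublinear number of mistakes [4].

In this paper, we determine what can still be achieved with $n$ experts, $m$ cases per round and $g$ groups. Let
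$$\rho_1=2/3,\qquad \rho_g=1/g\quad(g\ge2).$$

I. **Under no fairness constraints**, we obtain a fraction $\rho_g$ of the cost-weighted accuracy of an assigner who knows the thresholds. The additive loss is $O(gn^4)$ for cases fixed in advance and $O(gn^3\log(gnT))$ for adaptively chosen cases. If $m\ge\max(2,g)$, any larger fraction entails a loss linear in $T$.

II. **Under fairness constraints**, suppose that there are two groups, both present in each round, and that disparate impact $\alpha$ is feasible in each round. We approach half of the best fair accuracy and long-run disparate impact $(1+\alpha)/2$ simultaneously. Each constant is optimal on its own whenever $\alpha<1$ and $m/2$, $\alpha m/2$ are integers.

In the two-group model of [1], the learnable fraction is thus $1/2$. It rises to $2/3$ if the experts are known to treat the groups alike. Posterior sampling, in contrast, guarantees no positive fraction for worst-case thresholds. Our lower bounds use scores whose precision grows with $T$, so they do not contradict the bound of [1].

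The main work is in showing that the lower bounds are attained. Our algorithm does not try to locate the thresholds. It maintains clusters of experts whom it cannot yet tell apart, and it uses a fractional matching that is good wherever each cluster's common threshold lies. This matching falls short only if it sends a cluster a case on which the members disagree, and such cases soon tell two members apart.

Regret against a fraction of the optimum was formalized in [5]. The closest result in spirit is due to Azar, Fiat and Fusco [6], who found the critical fraction $1/2$ for adversarial bilateral trade. In their problem, the additive loss at that fraction is $\Omega(\sqrt T)$. Matching with unknown skill thresholds was studied experimentally, using interval estimates, in [7]. Learning to assign stochastically arriving tasks was studied in [8, 9], and limits on fairness in prediction with expert advice in [10]. We know of no earlier guarantee for the assignment problem of [1] under arbitrary real-valued cases.

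We borrow three standard devices: the bisection sequences behind [4], the greedy use of the weakest adequate resource [11], and dual updates for long-run constraints [12, 13].

## 2 Preliminaries

This section recalls the decision model, defines the two performance measures and states the tools we need.

**Threshold rules, accuracy and disparate impact.** A case $i$ has a group $z_i\in\{0,\dots,g-1\}$ and a known risk score $p_i\in[0,1]$. Expert $v$ has thresholds $\theta_{v,z}\in[0,1]$. Given case $i$, she decides $d_i=\mathbb 1[p_i\ge\theta_{v,z_i}]$.

Fix a cost $c\in(0,1)$. A decision is *correct* if $d_i=\mathbb 1[p_i\ge c]$. The cost-weighted *accuracy* of a batch of decisions is
$$A=\sum_i |p_i-c|\,\mathbb 1[d_i\text{ is correct}]=\sum_i d_i(p_i-c)+\sum_i(c-p_i)_+ .$$
The first sum on the right is the unnormalized utility of [1]. The second does not depend on the assignment and makes $A$ nonnegative, so that ratios are meaningful. It vanishes if all scores are at least $c$.

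If $g=2$ and the batch has $m_z\ge1$ cases of each group $z$, its signed *disparity* is
$$\delta=\frac1{m_1}\sum_{i:z_i=1}d_i-\frac1{m_0}\sum_{i:z_i=0}d_i .$$
Its disparate impact is $|\delta|$.

**Tools.** First, a nonnegative matrix with row and column sums at most $1$ is a convex combination of partial matchings, computable in polynomial time. This is the Birkhoff–von Neumann theorem [14].

Second, let $h_1,\dots,h_T$ be concave functions on $[-\Lambda,\Lambda]$ with supergradients bounded by $2$. Projected supergradient ascent from $\lambda_1=0$ with step $\Lambda/(2\sqrt T)$ satisfies [12]
$$\sum_t h_t(\lambda_t)\ge\max_{|\lambda|\le\Lambda}\sum_t h_t(\lambda)-2\Lambda\sqrt T. \tag{1}$$

Third, suppose that event $E_t$ has probability at least $x_t\ge0$ given the past, where $x_t$ is determined by the past. Let $\sigma$ be the first $t$ at which $E_t$ occurs. Then
$$\mathbb E\sum_{t\le\sigma}x_t\le1,\qquad \Pr\Big[\sum_{t<\sigma}x_t\ge M\Big]\le e^{-M}. \tag{2}$$
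The first bound follows from $\mathbb E[x_t\mathbb 1[\sigma\ge t]]\le\Pr[\sigma=t]$. The second is the maximal inequality for the nonnegative supermartingale $\mathbb 1[\sigma>t]\,e^{x_1+\dots+x_t}$.

## 3 Problem Formulation

This section defines the sequential problem and a generalization that we use for fairness.

**Sequential assignment.** There are $n\ge m$ experts with fixed unknown thresholds. In each round $t=1,\dots,T$, the algorithm sees a *docket* of $m$ cases, assigns them to distinct experts and observes the $m$ decisions. Dockets are *oblivious* if they are fixed in advance, possibly as a function of the thresholds. They are *adaptive* if they may also depend on earlier assignments and decisions.

Let $A_t$ and $\delta_t$ be the algorithm's accuracy and disparity in round $t$. Let $A_t^*$ be the largest accuracy of any assignment of the same docket. The *long-run disparate impact* is $\mathrm{DI}=\big|\frac1T\sum_t\delta_t\big|$.

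**Group accuracies with varying cutoffs.** We also allow a real cutoff $c_z(t)$ for each group to be announced with the docket. Let $B_{t,z}$ be the accuracy on the cases of group $z$, computed with $c_z(t)$ in place of $c$. Let $B^*_{t,z}$ be its maximum over all assignments, which is what group $z$ could obtain with the whole pool to itself. Let $W$ be a constant bounding all weights $|p_i-c_{z_i}(t)|$.

If all cutoffs equal $c$, then $A_t=\sum_zB_{t,z}$ and $A_t^*\le\sum_zB^*_{t,z}$, and we may take $W=1$.

## 4 Lower Bounds and Proposed Algorithms

We treat the problem first without and then with fairness constraints. In each setting, we state the limit and then give an algorithm that reaches it.

### Decisions under no fairness constraints

The following two results are proven in Appendices A and B.

**Theorem 1.** *Let $n\ge m\ge\max(2,g)$ and $\rho>\rho_g$. There is $\kappa=\kappa(c,g,\rho)>0$ such that, for every $T$ and every randomized algorithm, some thresholds and oblivious dockets with all scores at least $c$ give*
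$$\mathbb E\sum_tA_t\le\rho\sum_tA_t^*-\kappa mT .$$
*This holds even if every expert's decision on every case is revealed after each round.*

**Proposition 2.** *Let $n=m=g=2$, $c=1/2$ and $T\ge2$. For some thresholds and oblivious dockets, $\sum_tA^*_t\ge(T-2)/4$, while the posterior sampling algorithm of [1] has $\mathbb E\sum_tA_t\le2$.*

Our main result shows that Theorem 1 is tight, with a separate guarantee for each group. Put $\Gamma=2\ln(gn^3T^2)$.

**Theorem 3.** *Let $n\ge m$ and $g\ge1$. In each of the two settings below, a polynomial-time randomized algorithm satisfies, for every group $z$,*
$$\mathbb E\sum_tB_{t,z}\ge\rho_g\,\mathbb E\sum_tB^*_{t,z}-WR .$$

*(a) For oblivious dockets and cutoffs, $R=4n^4$.*

*(b) For adaptive dockets and cutoffs and known $T$, $R=n^3(\Gamma+5)/2+1$.*

*In particular, with all cutoffs equal to $c$, we have $\mathbb E\sum_tA_t\ge\rho_g\,\mathbb E\sum_tA_t^*-gR$.*

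We first solve a one-round problem in which the experts form known clusters, and then learn the clusters.

— *Known clusters.* Consider cases with difficulty levels $a_1\le a_2\le\cdots$ and *seats* with ability levels $b_1\ge b_2\ge\cdots$. A pair $(i,j)$ of a case and a seat is *sure* if $b_j>a_i$ and *open* if $b_j=a_i$. A set $D$ of pairs is *admissible* if

- it contains every sure pair,
- it contains only sure and open pairs, and
- for each level, its open pairs at that level form a product set.

The levels are known, and $D$ represents the unknown set of pairs that yield correct decisions. Admissibility is preserved if we delete cases or seats. It is also preserved if we exchange the roles of cases and seats and negate all levels. Define the staircase
$$S_r=\{(i,j): i,j\ge1,\ i+j\le r+1\}.$$

The *double greedy rule* processes the cases in order. Each case takes the free sure seat of largest index, if there is one, and also the free open seat of smallest index, if there is one. Thus each case is used at most twice and each seat at most once. The next lemma shows that using cases twice fully compensates for not knowing $D$.

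**Lemma 4.** *If $D$ is admissible and $S_r\subseteq D$, then the first $r$ cases take at least $r$ pairs of $D$.*

*Proof.* Call a seat successful if one of the first $r$ cases takes it through a pair of $D$. Suppose that fewer than $r$ seats are successful, and let $j$ be the first unsuccessful seat. Let $x$ be the number of seats of level above $b_j$ and $y$ the number of cases of level below $b_j$. Put $s=j-x\ge1$.

Seat $j$ is sure for every case $i\le\min(y,r)$. None of these cases takes it, because it is unsuccessful. So it is free at each of their turns, and each of them takes a sure seat beyond $j$. This gives at least $j-1+\min(y,r)$ successful seats. Hence $j+y\le r$.

It follows that $(y+1,j)$ and $(y+s,x+1)$ lie in $S_r\subseteq D$. The second pair gives $a_{y+s}\le b_{x+1}=b_j$, so cases $y+1,\dots,y+s$ all have level $b_j$. The product property now gives $(y+s,j)\in D$.

The first $y$ cases take only seats beyond $j$: we showed this for their sure seats, and their open seats have level below $b_j$. The sure seats of cases $y+1,\dots,y+s$ have index at most $x$. These cases therefore take the open seats $x+1,\dots,x+s=j$ in order. Since $y+s\le r$, seat $j$ is successful, a contradiction. ∎

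**Lemma 5.** *Given the levels of $k$ cases and $k$ seats, one can compute in polynomial time a matrix $Y\ge0$ with case sums at most $1$ and seat sums at most $1/g$ such that, for every admissible $D$ and every $r$ with $S_r\subseteq D$,*
$$\sum_{(i,j)\in D,\ i\le r}Y_{ij}\ge\rho_g\,r .$$

*Proof.* For $g\ge2$, put weight $1/g$ on each pair taken by the double greedy rule and apply Lemma 4.

For $g=1$, let $K\ge0$ be the largest integer such that $S_K$ consists of sure pairs. Define three sets of pairs.

- $P_0=\{(i,K+1-i):1\le i\le K\}$.
- $P_1$ is the output of the double greedy rule on the cases beyond $K$ and all seats.
- $P_2$ is its output, with roles exchanged, on the seats beyond $K$ and all cases. That is, each such seat in turn takes the last free sure case and the first free open case.

Set $Y=(2\cdot\mathbb 1_{P_0}+\mathbb 1_{P_1}+\mathbb 1_{P_2})/3$. The three terms of the numerator contribute at most the following amounts, so all case and seat sums are at most $1$.

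| | index $\le K$ | index $>K$ |
|---|---|---|
| case | $2+0+1$ | $0+2+1$ |
| seat | $2+1+0$ | $0+1+2$ |

If $r\le K$, then $P_0$ alone contributes $2r/3$. Otherwise write $r=K+s$. After the first $K$ cases, or the first $K$ seats, are deleted, $D$ still contains a staircase $S_s$. By Lemma 4, $P_1\cap D$ has $s$ pairs with case index at most $r$. Likewise, $P_2\cap D$ has $s$ pairs with seats in $\{K+1,\dots,K+s\}$.

We check that the latter pairs also have case index at most $r$. Some pair of $S_{K+1}$ is not sure, so $a_{K+1}\ge b_{K+1}$. Hence no pair $(i,j)$ with $i,j>K$ is sure. Moreover, if such a pair is open, then all of the cases $K+1,\dots,i$ are open for seat $j$. So $P_2$ takes the cases beyond $K$ in the order $K+1,K+2,\dots$, at most one per seat. Its first $s$ seats therefore use only cases up to $K+s$.

The required sum is thus at least $(2K+s+s)/3=2r/3$. ∎

— *Unknown clusters.* The algorithm keeps the following state separately for each group $z$, which we omit from the notation.

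Each expert has an interval $(L_v,H_v]$, initially $(-1,1]$, that is meant to contain $\theta_v$. Two experts *overlap* if their intervals intersect. The range $(-1,1]$ is partitioned into half-open *cells*, initially one, which are numbered from left to right. Every expert's interval lies in a single cell, and the experts of a cell form a *cluster*. In setting (b), each ordered pair of distinct experts also has a counter $N_{uv}$, initially $0$.

A round proceeds as follows. Step 3 is done jointly, and all other steps are done group by group.

1. **Plan.** List the experts by increasing cell number and call the positions seats $1,\dots,n$. Apply Lemma 5 twice.
   - Take the $k_+$ cases with $p_i\ge c_z(t)$ by decreasing score, and seats $1,\dots,k_+$. The level of a case or seat is minus its cell number.
   - Take the $k_-$ other cases by increasing score, and seats $n,n-1,\dots,n-k_-+1$. The level is the cell number.

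   As $k_++k_-\le n$, the two sets of seats are disjoint. Let $Y$ be the combined matrix, extended by zeros.
2. **Symmetrize.** Let $q_{iv}$ be the average of $Y_{ij}$ over the seats $j$ of $v$'s cluster.
3. **Assign.** Over all groups together, $q$ has case sums at most $1$ and expert sums at most $g\cdot\frac1g$. Sample a partial matching with marginals $q$ and complete it arbitrarily.
4. **Update.** If $v$ decides $1$ on score $p$, set $H_v\leftarrow\min(H_v,p)$. If she decides $0$, set $L_v\leftarrow\max(L_v,p)$.
5. **Test** (setting (b) only). Consider each ordered pair $(u,v)$ that overlapped at the start of the round. Its *window* consists of the cases with $L_v<p_i<H_u$, using the values at the start of the round. If $u$ decided $0$ or $v$ decided $1$ on a window case, reset $N_{uv}$ to $0$. Otherwise add to $N_{uv}$ the window's *mass*, the sum of $q_{iu}$ over its cases. If now $N_{uv}\ge\Gamma$, set $L_v\leftarrow\max(L_v,H_u)$.
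6. **Cut.** While some cluster splits into two nonempty sets, one with $H_u\le y$ and the other with $L_v\ge y$ for some $y$, cut its cell at $y$.

If an interval ever becomes empty, the algorithm assigns arbitrarily from then on.

Three facts are immediate. Overlapping experts $u,v$ share a cluster, so $q_{iu}=q_{iv}$. After Step 6, the overlap graph of each cluster is connected. Finally, expert $v$ receives a case from a given set $I$ with probability at least $\sum_{i\in I}q_{iv}$.

Only the test can remove a threshold from its interval. Let $\tau$ be the first round in which this happens in any group, with $\tau=\infty$ if it never does. For experts with $\theta_u<\theta_v$, a *gap case* is one with $\theta_u\le p_i<\theta_v$. Define the pair's *exposure* in round $t$ by
$$e_t(u,v)=\mathbb 1[u,v\text{ overlap at the start of round }t]\sum_{\text{gap cases }i}q_{iu}\ \le 1.$$

**Lemma 6.** *In every round $t\le\tau$, given the past, the docket and the cutoffs,*
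$$\mathbb E\,B_{t,z}\ge\rho_gB^*_{t,z}-nW\sum_{u,v:\ \theta_u<\theta_v}e_t(u,v).$$

*Proof.* Consider the $k=k_+$ cases whose correct decision is $1$. Their weights satisfy $w_1\ge\dots\ge w_k\ge w_{k+1}:=0$. Let $D$ consist of the pairs $(i,j)$ such that *some* member of seat $j$'s cluster decides $1$ on case $i$.

Experts in cells below that of $p_i$ decide $1$ on case $i$, and experts in cells above it decide $0$. Within a cell, membership in $D$ does not depend on $j$. So $D$ is admissible.

Suppose that an assignment attaining $B^*_{t,z}$ decides $K$ of these cases correctly, and let $i+j\le K+1$. At least $K+1-i\ge j$ of those $K$ cases have index at least $i$. Their experts would all decide $1$ on case $i$, and one of them has a seat $j'\ge j$. Seat $j$ lies either in the cluster of $j'$ or in a lower cluster, whose members then all decide $1$ on case $i$. Thus $S_K\subseteq D$.

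Lemma 5 and summation by parts give
$$\sum_{(i,j)\in D}w_iY_{ij}\ge\sum_{r=1}^{k}(w_r-w_{r+1})\,\rho_g\min(r,K)=\rho_g(w_1+\dots+w_K).$$
This is at least $\rho_g$ times what the optimal assignment earns on these cases. The same argument, with the order reversed, applies to the cases whose correct decision is $0$. Adding the two bounds gives
$$\sum_{i,v}w_i\,q_{iv}\,\mathbb 1[\text{some member of }v\text{'s cluster is correct on }i]\ge\rho_gB^*_{t,z}.$$

The expected value of $B_{t,z}$ is at least the same sum with the indicator "$v$ is correct on $i$". The two sums differ only where a cluster $C$ is not unanimous on a case $i$. By connectivity, $C$ then contains an overlapping pair $u,v$ for which $i$ is a gap case. The loss on $(i,C)$ is at most $W|C|q_{iu}\le nWq_{iu}$, and we charge it to the term $q_{iu}$ of $e_t(u,v)$. No term is charged twice. ∎

It remains to bound the total exposure. The next lemma is proven in Appendix C.

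**Lemma 7.** *Fix a group and two experts with $\theta_u<\theta_v$.*

*In setting (a), $\tau=\infty$ and $\mathbb E\sum_te_t(u,v)\le7n$.*

*In setting (b), $\Pr[\tau\le T]\le1/(nT)$ and $\mathbb E\sum_{t\le\tau}e_t(u,v)\le\Gamma+5$.*

*Proof of Theorem 3.* Sum Lemma 6 over $t\le\min(\tau,T)$, noting that the event $\{t\le\tau\}$ is determined before round $t$. Apply Lemma 7 to each of the at most $n^2/2$ pairs. In setting (a), the loss is at most $7Wn^4/2$. In setting (b), it is at most $Wn^3(\Gamma+5)/2$ up to round $\tau$. Later rounds cost at most $mWT\Pr[\tau\le T]\le W$. ∎

### Decisions under fairness constraints

Now let $g=2$. Call a docket *$\alpha$-feasible* if it contains both groups and some assignment has $|\delta_t|\le\alpha$. Let $A_t^\alpha$ be the largest accuracy among such assignments. We constrain the disparity directly, whereas [1] controls it through bands around the optimal rule. We make no other assumption on the pool.

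The following limit is proven in Appendix A.

**Theorem 8.** *Let $n\ge m$ and $0\le\alpha<1$, with $m/2$ and $\alpha m/2$ integers, and fix $\rho>1/2$. For every $T$ and every randomized algorithm, each of the following holds for some thresholds and oblivious $\alpha$-feasible dockets:*
$$\text{(i)}\quad\mathbb E\,\mathrm{DI}\ge\frac{1+\alpha}2,\qquad\qquad\text{(ii)}\quad\mathbb E\sum_tA_t\le\rho\sum_tA_t^\alpha-\Omega(T).$$

In particular, even if exact parity is possible in every round, every algorithm can be forced to a long-run gap of fifty percentage points. Both limits can be approached at once.

**Theorem 9.** *Let $\alpha\in[0,1]$, $\varepsilon\in(0,1]$ and $T$ be given, and let $R$ be as in Theorem 3(b). A polynomial-time randomized algorithm satisfies, for all thresholds and all adaptive $\alpha$-feasible dockets,*
$$\mathbb E\sum_tA_t\ge\frac12\,\mathbb E\sum_tA_t^\alpha-\frac m\varepsilon\big(2\sqrt T+4R\big),\qquad \mathbb E\,\mathrm{DI}\le\frac{1+\alpha}2+\varepsilon+\frac2{\sqrt T}+\frac{4R}T .$$

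*Proof.* Put $\gamma=(1+\alpha)/2$, $\Lambda=m/\varepsilon$ and $h_t(\lambda)=\lambda\delta_t-\gamma|\lambda|$. Choose $\lambda_t$ as in (1). Run the algorithm of Theorem 3(b) with the cutoffs
$$c_1(t)=c+\lambda_t/m_1(t),\qquad c_0(t)=c-\lambda_t/m_0(t),$$
where $m_z(t)$ is the number of cases of group $z$ in round $t$. All weights are at most $W=1+\Lambda\le2\Lambda$.

For a decision vector $d$, let $F_t(d)=A_t(d)-\lambda_t\delta_t(d)$. Both $F_t(d)$ and $\sum_zB_{t,z}(d)$ equal $\sum_id_i(p_i-c_{z_i}(t))$ up to additive constants, and the latter has minimum $0$ over $\{0,1\}^m$. Hence
$$\sum_zB_{t,z}(d)=F_t(d)-\mu_t,\qquad\text{where }\mu_t=\min_{d\in\{0,1\}^m}F_t(d)\ge-|\lambda_t| .$$

The best fair assignment shows that $\sum_zB^*_{t,z}\ge A_t^\alpha-\alpha|\lambda_t|-\mu_t$. Theorem 3(b), summed over both groups, therefore gives
$$\mathbb E\sum_t(A_t-\lambda_t\delta_t)\ge\frac12\,\mathbb E\sum_t\big(A_t^\alpha-\alpha|\lambda_t|+\mu_t\big)-4\Lambda R\ge\mathbb E\sum_t\Big(\frac{A_t^\alpha}2-\gamma|\lambda_t|\Big)-4\Lambda R .$$

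We have $\max_{|\lambda|\le\Lambda}\sum_th_t(\lambda)=\Lambda T(\mathrm{DI}-\gamma)_+$. Rearranging and applying (1) yields
$$\mathbb E\sum_t\Big(A_t-\frac{A_t^\alpha}2\Big)\ge\Lambda T\,\mathbb E(\mathrm{DI}-\gamma)_+-\Lambda\big(2\sqrt T+4R\big).$$
The first claim follows by dropping the nonnegative term on the right. The second follows by bounding the left side by $mT$ and dividing by $\Lambda T$. ∎

## 5 Conclusions

We have determined how far learned assignments can improve the decisions of threshold experts when nothing is assumed about the arrival of cases. With two groups, the guaranteed accuracy is exactly half of what an informed assigner obtains, and the guaranteed value of $1-\mathrm{DI}$ falls from $1-\alpha$ to $(1-\alpha)/2$. If the experts are known to be unbiased, the guaranteed accuracy rises to two thirds.

Several questions remain. We have not optimized the dependence of the additive terms on $n$, and we do not know whether the factor $\log T$ is necessary for adaptive dockets. Our algorithms are designed for the worst case and need not approach the full optimum on benign dockets. Finally, like [1], we assume that all experts share one risk score and apply their thresholds without noise.

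## A Proofs of Theorems 1 and 8

**Bisection.** Take an interval $J=(a,b]$ and bits $\xi_1,\dots,\xi_T$. At step $t$, let $s_t$ be the midpoint of the current interval. Keep the lower half, including $s_t$, if $\xi_t=1$, and the upper half otherwise. Let $\theta$ be the midpoint of the final interval.

An expert with threshold $\theta$ then decides $\xi_t$ on the score $s_t$, and $s_t$ depends only on earlier bits. Below, the bits of different rounds are independent. The bits of round $t$ are thus independent of the assignment in round $t$, even with full feedback. We bound expectations over the bits, and averaging then yields a fixed instance.

**Theorem 1.** Fix a small $\eta\in(0,1-c)$. Experts not mentioned below have all thresholds equal to $1$, so they always decide $0$. Dockets are padded with cases of score $c$, which have weight zero and are not counted. All other cases have weight in $[1-c-\eta,\,1-c]$.

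*Instance for $g\ge2$.* Let $k=\lfloor m/g\rfloor$. In each round, draw a uniformly random group $\zeta_t$. For each group $z$, bisect $(1-\eta,1]$ with the bits $\mathbb 1[\zeta_t=z]$. Give the resulting thresholds to $k$ experts. The docket has $k$ cases of each group, at that group's current midpoint.

Each of the $k$ experts is correct exactly on the cases of group $\zeta_t$. So the algorithm makes at most $k/g$ correct decisions in expectation, whereas $k$ are possible.

*Instance for $g=1$.* Let $k=\lfloor m/2\rfloor$. Use one sequence of fair bits to bisect both $(1-\eta,1-\eta/2]$ and $(1-\eta/2,1]$. Give the lower threshold to $k$ *strict* experts and the higher one to $k$ *mild* experts. The docket has $k$ *low* cases at the lower midpoint and $k$ *high* cases at the higher one. The probabilities of a correct decision are as follows.

| | high case | low case |
|---|---|---|
| strict expert | $1$ | $1/2$ |
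| mild expert | $1/2$ | $0$ |

Each entry equals $\frac12\mathbb 1[\text{strict}]+\frac12\mathbb 1[\text{high}]$. So the algorithm makes at most $k$ correct decisions in expectation. An informed assigner makes $2k$ if $\xi_t=1$ and $k$ otherwise, which is $3k/2$ on average.

In both instances, once $\eta$ is small enough,
$$\mathbb E[\rho A_t^*-A_t]\ge k\big(\rho(1-c-\eta)-\rho_g(1-c)\big)>0 .$$
Since $k\ge m/(2\max(2,g))$, the theorem follows. ∎

**Theorem 8.** Let $w=\min(c,1-c)/2$, $\eta\in(0,w)$ and $k=(1-\alpha)m/2$. Use one sequence of fair bits to bisect $(c+w-\eta,\,c+w]$ for group $0$ and $(c-w,\,c-w+\eta]$ for group $1$. Give the resulting thresholds to $k$ special experts. All other experts have $\theta_{v,0}=1$ and $\theta_{v,1}=0$. The docket has $m/2$ cases of each group, at that group's midpoint.

The correct decision is $1$ in group $0$ and $0$ in group $1$. Hence a round with $X$ correct decisions has disparity $1-2X/m$ and accuracy in $[(w-\eta)X,\,wX]$. The other experts are always wrong, and a special expert is correct exactly on group $1-\xi_t$.

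An informed assigner achieves $X=k$, which gives disparity $\alpha$. So the docket is $\alpha$-feasible and $A_t^\alpha\ge(w-\eta)k$.

Any algorithm has $\mathbb EX\le k/2$. Thus $\mathbb E\delta_t\ge1-k/m=(1+\alpha)/2$, which gives (i). Also $\mathbb EA_t\le wk/2$, which gives (ii) for small $\eta$. ∎

## B Proof of Proposition 2

Let $\varepsilon=1/(2T)$ and $\eta\in(0,1/4)$. Expert 1 has $\theta_{1,0}=3/4+\eta$ and $\theta_{1,1}=1/2$. Both thresholds of expert 2 equal $1$.

Round 1 has two cases of group $0$ with score $3/4$. Round 2 has two cases of group $1$ with score $1/2+\varepsilon$. Every later round has one case of group $0$ with score $3/4+\eta$ and one case of group $1$ with score $1/2+\varepsilon$. Thus $A_t^*\ge1/4$ for $t\ge3$.

After round 2, the algorithm knows that only expert 1 is correct on the case of group $1$. Unless the sampled value of $\theta_{1,0}$ is at most $3/4+\eta$, it strictly prefers to give her that case. It then earns $\varepsilon$ and learns nothing about $\theta_{1,0}$.

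Until the first exception, the posterior of $\theta_{1,0}$ is a fixed density on $[3/4,1]$ that does not depend on $\eta$. Choose $\eta$ so that this density gives $[3/4,3/4+\eta]$ mass at most $T^{-2}$. An exception then ever occurs with probability at most $1/T$. The expected total accuracy is at most $\varepsilon T+T\cdot\frac1T\le2$. ∎

## C Proof of Lemma 7

Intervals only shrink, so two experts who stop overlapping never overlap again.

**Setting (a).** There is no test, so $\tau=\infty$. A *phase* is a maximal run of rounds that use the same cells for the group. Every cell contains an expert, so there are at most $n$ phases. We show that each phase contributes expected exposure less than $7$.

Condition on the history before a phase that starts in round $s$. We may assume that $u$ and $v$ share a cluster. Since dockets and cutoffs are oblivious, the numbers $q_{iu}=q_{iv}$ that would be used in any round $t\ge s$, if the phase were still running, are now deterministic.

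Place mass $q_{iu}$ at $p_i$ for every gap case of rounds $s,\dots,t$. Let $M_t$ be the total mass, with $M_{s-1}=0$. If $M_t>0$, let $y$ be a median of this mass.

Suppose that $u$ receives a gap case with score at most $y$, and $v$ receives one with score at least $y$. Then $H_u\le y\le L_v$, and the pair no longer overlaps. Apply the second bound of (2) once to $u$ and once to $v$. It shows that, with probability at most $2e^{-M_t/2}$, the phase is still running and the pair still overlaps at the start of round $t+1$.

As $M_t-M_{t-1}\le1$, the expected exposure in the phase is at most
$$\sum_{t\ge s}(M_t-M_{t-1})\,2e^{-M_{t-1}/2}\le2\int_0^\infty e^{-(x-1)/2}\,dx=4\sqrt e<7 .$$

**Setting (b): the test rarely errs.** If the first error occurs in round $\tau$, then the test is triggered for some ordered pair $(u',v')$ with $H_{u'}\ge\theta_{v'}$. Its counter has accumulated mass at least $\Gamma$ over some rounds $s,\dots,\tau$ without a reset.

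Fix the group, the pair and $s$. Let $E_t$ be the event that, in round $t$,

- $v'$ receives a window case with $p_i\ge\theta_{v'}$, or
- $u'$ receives a window case with $p_i<\theta_{v'}$.

While the pair overlaps, $q_{iu'}=q_{iv'}$, so $E_t$ has conditional probability at least half the window's mass.

The first alternative resets the counter. The second either resets it or makes $H_{u'}<\theta_{v'}$ permanently. Thus the error requires that none of $E_s,\dots,E_\tau$ occur, although their probability bounds sum to at least $\Gamma/2$. By (2), this has probability at most $e^{-\Gamma/2}$. A union bound gives
$$\Pr[\tau\le T]\le gn^2Te^{-\Gamma/2}=\frac1{nT}.$$

**Setting (b): the exposure is small.** Consider only rounds $t\le\tau$. By the first bound of (2), applied to each of $u$ and $v$, the expected exposure until both have received a gap case is at most $2$.

From then on, $H_u<\theta_v$ and $L_v\ge\theta_u$. We divide the later gap cases into three kinds.

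- *Window cases of $(u,v)$.* Every window case is now a gap case, on which $u$ decides $1$ and $v$ decides $0$. So $N_{uv}$ is never reset again. The pair stops overlapping once $N_{uv}\ge\Gamma$, so these cases contribute at most $\Gamma+1$.
- *Cases with $p_i\le L_v$.* If $u$ receives one, then $H_u\le L_v$ and the pair stops overlapping. By (2), these cases contribute at most $1$ in expectation.
- *Cases with $p_i\ge H_u$.* If $v$ receives one, then again $H_u\le L_v$. These cases also contribute at most $1$ in expectation.

The total is at most $\Gamma+5$. ∎
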